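\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\A}{\mathcal{A}}
\newcommand{\wh}{\widehat}
\newcommand{\vep}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{The least memory that stabilizes an integral delay system with dead time, to within five dead times}
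\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
An integral delay system of dimension $n$, with a kernel of bounded variation, is controlled in every component through a dead time $\tau$, so that feedback cannot alter the kernel on $(0,\tau)$. We prove that the least memory of an exponentially stable closed loop lies between $\Lambda/n$ and $\Lambda/n+5\tau$, where $-\Lambda$ is the bottom of the spectrum of a scalar Toeplitz operator computed from the fixed part of the kernel. If $\Lambda\ge 2n\tau$, the lower bound is the exact limit for many jointly controlled copies of the system. The result is applied to stabilizable retarded plants with $m$ independent inputs, input delay $\tau$, and at least one eigenvalue in the open right half-plane. The least memory of a stabilizing linear time-invariant state feedback without internal dynamics is $\frac1m\rho\big([e^{s_i\tau}/(s_i+s_j)]\big)+O(\tau)$ as $\tau\to\infty$, where the $s_i$ are those eigenvalues and $\rho$ is the spectral radius. Internal dynamics that satisfy the small-gain condition for safe implementation do not change this law.
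\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In an integral delay equation (IDE), the present value of a signal is a weighted integral of its own past over a window of finite length. Linear renewal models of births and infections have this form~\cite{KM}. When such a process is controlled, the action usually arrives after a dead time $\tau$. Feedback then cannot change the weights of the last $\tau$ units of time, and stability has to be obtained by choosing the weights of the more distant past.

The same equations govern the compensation of input delays. The predictor of Manitius and Olbrot~\cite{MO} works for any delay, but it is a recursion in the control, and its internal dynamics is an IDE. If this IDE is unstable, replacing the integral by a quadrature can destabilize the loop~\cite{EDR,Richard}. For one input, the quadrature is safe against small perturbations of its nodes when the kernel has $L^1$ norm below one, and unsafe when the norm exceeds one~\cite{MMRD}. A dynamic filter removes the difficulty~\cite{MM}, by adding a state to the controller. Laws that use only a finite window of measurements avoid it altogether. For finite-dimensional plants, they handle every delay if there is no exponentially growing mode~\cite{LF,ZLD}. For other plants, sufficient conditions~\cite{YL} and necessary conditions~\cite{KNMM} are known for particular structures of the law.

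On the theoretical side, Ortiz, Egorov and Mondi\'e~\cite{OEM} characterized the exponential stability of an IDE by the positivity of arrays built from its delay Lyapunov matrix, and proposed their test as an aid in choosing predictor gains. Such criteria, including recent ones for other classes of delay systems~\cite{Exp}, examine one system at a time. Stabilizing laws with finite windows have been constructed for IDEs in~\cite{Auriol,BAB}, but these laws are recursive and no constraint is placed on the recursion. To our knowledge, the existence question behind the design has remained unanswered: among all the kernels that the dead time leaves available on a window of given length, is there a stable one?

We answer this question to within five dead times, for real kernels of bounded variation and an input in each of the $n$ components. The search over stable kernels is infinite-dimensional and not convex, but one scalar positivity test locates its threshold. The test gives a number $\Lambda$ such that every stable closed loop has memory at least $\Lambda/n$, and every memory above $\Lambda/n+5\tau$ is enough (Theorem~\ref{thmMain}). The constant does not depend on the dimension or on the size of the kernel. The result extends to linear time-invariant state feedback for stabilizable retarded plants with any number of independent inputs, with additional constants that depend on the plant (Theorem~\ref{thmInput}). For exponentially unstable plants, it shows that the memory of a law with no recursion, or with a small-gain recursion, must grow exponentially with the delay, and it gives the exact leading term (Corollary~\ref{corAsym}).

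Three ingredients are borrowed. The lower bound rests on the monotone phase of stable quasipolynomials, which belongs to Hermite--Biehler theory and is used for robust stability in~\cite{KZ}. Its finite analogue, the positivity of the Toeplitz matrix of the power sums of the roots of a polynomial, is classical; see~\cite{HP} for a use of it in counting points on curves. The upper bound starts from Kane's topological method for equal-weight quadrature~\cite{Kane,GP}.

The system and some auxiliary elements are presented in Sections~\ref{secSystem} and~\ref{secAux}. The test operator is studied in Section~\ref{secTrace}. Section~\ref{secKey} contains the constructions of stable kernels, and Section~\ref{secMain} the stabilizability conditions. Examples and concluding remarks follow. The longer proofs are collected in the appendix.

\textit{Notation:} $\Cp$ is the closed right half-plane, $\rho(\cdot)$ the spectral radius, and $\Var$ the total variation. The Laplace transform of a function or measure $F$ on $[0,\infty)$ is $\wh F$, convolution is denoted by $*$, and $f^{*j}$ is the $j$-th convolution power. Functions that agree almost everywhere are identified. For a self-adjoint operator, $Q\ge0$ means that $Q$ is positive semidefinite.

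%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The System}\label{secSystem}

We study the controlled equation
\begin{equation}\label{eqPlant}
x(t)=\int_0^{h_0}F(\theta)x(t-\theta)\,d\theta+u(t-\tau),\quad t\ge0,
\end{equation}
where $x(t),u(t)\in\R^n$, the dead time is $\tau>0$, and $F$ has bounded variation and is extended by zero beyond $h_0$. The control is
\begin{equation}\label{eqLaw}
u(t)=\int_0^{h-\tau}G(\theta)x(t-\theta)\,d\theta,
\end{equation}
with $G$ of bounded variation. For $h\ge\max\{h_0,\tau\}$, the closed loops obtained in this way are exactly the systems
\begin{equation}\label{eqClosed}
x(t)=\int_0^{h}\widetilde F(\theta)x(t-\theta)\,d\theta,\qquad \widetilde F=F\ \text{ on }(0,\tau),
\end{equation}
with $\widetilde F$ of bounded variation. System~\eqref{eqClosed} is exponentially stable if its solutions decay exponentially, uniformly over the initial functions in the unit ball of $L^2(-h,0)$. The problem is to find the values of $h$ for which this can be achieved.

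%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Auxiliary Elements}\label{secAux}

By a \emph{kernel} we mean a real matrix function on $[0,\infty)$ that is exponentially bounded and has bounded variation on bounded intervals.

\begin{definition}
$\A_n$ is the set of matrices $H(s)=I-\wh F(s)$, defined for large $\re s$, where $F$ is an $n\times n$ kernel. The \emph{memory} $\mem H\in[0,\infty]$ is the least $h$ such that $F$ vanishes on $(h,\infty)$. We call $H$ \emph{stable} if its memory is finite and $\det H$ has no zeros in $\Cp$. We write $H_1\equiv H_2$ if the two kernels agree on $(0,\tau)$.
\end{definition}

We use the Paley--Wiener theorem~\cite[Chapter~2, Theorem~4.1]{GLS}: if $g\in L^1(0,\infty)$ and $\det(I+\wh g)$ has no zeros in $\Cp$, then $(I+\wh g)^{-1}-I$ is the transform of a function in $L^1(0,\infty)$. Applied with an exponential weight, it gives the standard fact that~\eqref{eqClosed} is exponentially stable if and only if its characteristic matrix is stable in the above sense.

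\begin{definition}
The \emph{least stabilizing memory} of $H\in\A_n$ is
\[ h_*(H)=\inf\{\mem\widetilde H:\ \widetilde H\in\A_n,\ \widetilde H\equiv H,\ \widetilde H\text{ stable}\}. \]
\end{definition}

\begin{lemma}\label{lemAlg}
The following hold.
\begin{enumerate}[i)]
\item $\A_n$ is closed under products and inverses, and $\det$ maps $\A_n$ into $\A_1$. These operations respect $\equiv$. Moreover, $\mem(H_1H_2)\le\mem H_1+\mem H_2$ and $\mem\det H\le n\mem H$.
\item The elements of $\A_1$ are the functions $\exp(-\wh c\,)$, where $c$ is a scalar kernel. Two of them are equivalent if and only if their kernels $c$ agree on $(0,\tau)$.
\item Every $H\in\A_n$ satisfies $H\equiv LJU$, where $L,J,U\in\A_n$ have memory at most $\tau$, $J$ is diagonal, and $L$, $U$ are triangular with ones on the diagonal.
\end{enumerate}
\end{lemma}
\begin{proof}
The convolution of a kernel with an exponentially bounded function is a kernel, and its values on $(0,\tau)$ depend only on the values of the factors there. Supports add under convolution. If $\|F(t)\|\le Ce^{at}$, then $\|F^{*j}(t)\|\le C^je^{at}t^{j-1}/(j-1)!$. Hence $\sum_{j\ge1}a_jF^{*j}$ is a kernel for any bounded real sequence $a_j$. The series for the inverse, the logarithm and the exponential give i) and ii).

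For iii), apply Gaussian elimination to $H$. The pivots belong to $\A_1$, so they are invertible, and each Schur complement belongs to some $\A_k$. Then cut off the kernels of the three factors at $\tau$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Trace Function and the Test Operator}\label{secTrace}

\subsection{The General Case}

Let $H=I-\wh F\in\A_n$, and let $R$ solve the Volterra equation $R=F+F*R$, so that $H^{-1}=I+\wh R$. In the terminology of~\cite{OEM}, $R$ is the derivative of the fundamental matrix.

\begin{definition}
The \emph{trace function} of $H$ is
\begin{equation}\label{eqTrace}
p_H(t)=\tr\Big(tF(t)+\int_0^tR(t-\theta)\,\theta F(\theta)\,d\theta\Big).
\end{equation}
For a real $p\in L^1(0,\tau)$, the \emph{test operator} on $L^2(0,\tau)$ and the number $\Lambda[p]$ are
\[ (T[p]\phi)(t)=\int_0^\tau p(|t-\xi|)\phi(\xi)\,d\xi,\qquad
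\Lambda[p]=\min\{\lambda\in\R:\ \lambda I+T[p]\ge0\}. \]
\end{definition}

By~\eqref{eqTrace}, the restriction of $p_H$ to $(0,\tau)$ depends only on that of $F$. Thus $\Lambda[p_H]$ is the same for the plant and for all its closed loops. Since
\[ \wh p_H=\tr(H^{-1}H')=\frac{(\det H)'}{\det H}, \]
we have
\begin{equation}\label{eqAdd}
p_H=p_{\det H},\qquad p_{H_1H_2}=p_{H_1}+p_{H_2},\qquad p_{\exp(-\wh c\,)}(t)=t\,c(t).
\end{equation}
The operator $T[p]$ is compact and self-adjoint, so $\Lambda[p]\ge0$. Also, $\Lambda[kp]=k\Lambda[p]$ for $k>0$, and
\begin{equation}\label{eqPert}
\big|\Lambda[p+q]-\Lambda[p]\big|\le\|T[q]\|\le\min\big\{2\|q\|_{L^1(0,\tau)},\ \tau\|q\|_{L^\infty(0,\tau)}\big\}.
\end{equation}

For differential plants, the trace function will be a sum of exponentials plus a bounded remainder. The following lemma, proved in Appendix~\ref{appAsym}, treats this situation.

\begin{lemma}\label{lemAsym}
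Let $s_1,\dots,s_\nu$, $\nu\ge1$, be a list of numbers with positive real parts that is invariant under conjugation, repetitions being allowed. Let $p(t)-\sum_je^{s_jt}$ be real and bounded on $[0,\infty)$. Put $\alpha=\max_j\re s_j$ and
\begin{equation}\label{eqGamma}
\gamma(\tau)=\rho\left(\Big[\frac{e^{s_i\tau}}{s_i+s_j}\Big]_{i,j=1}^{\nu}\right).
\end{equation}
Then $\gamma(\tau)e^{-\alpha\tau}$ lies between two positive constants. As $\tau\to\infty$, the smallest and the largest eigenvalues of $T[p]$ are $-\gamma(\tau)+O(\tau)$ and $\gamma(\tau)+O(\tau)$.
\end{lemma}

\subsection{The Case of Exponential Stability}

If $p\in L^1(0,\infty)$ is real, Plancherel's theorem gives
\begin{equation}\label{eqPlanch}
\langle T[p]\phi,\phi\rangle=\frac1\pi\int_{-\infty}^\infty\re\wh p(i\omega)\,|\wh\phi(i\omega)|^2\,d\omega,\quad\phi\in L^2(0,\tau).
\end{equation}
The next statement covers the characteristic functions of integral systems ($k=0$) and of differential systems.

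\begin{theorem}\label{thmPhase}
Let $k\ge0$ and
\[ d(s)=s^k\big(1-\wh f(s)\big)+\sum_{j=0}^{k-1}s^j\wh\mu_j(s), \]
where the real integrable function $f$ and the finite real measures $\mu_j$ are supported in $[0,\ell]$. If $d$ has no zeros in $\Cp$, then $d'/d=\wh p$ with $p\in L^1(0,\infty)$, and $\ell I+T[p]\ge0$.
\end{theorem}
\begin{proof}
We have $d(s)/(s+1)^k=1+\wh g(s)$, where $g(t)$ and $tg(t)$ are integrable. The Paley--Wiener theorem gives $p\in L^1(0,\infty)$ and shows that $(s+1)^k/d(s)$ is bounded in $\Cp$. Hence
\[ \Theta(s)=e^{-s\ell}\,d(-s)/d(s) \]
is analytic and bounded in $\Cp$. Its modulus is one on the imaginary axis, so $|\Theta|\le1$ in $\Cp$ by the Phragm\'en--Lindel\"of principle. Therefore
\[ 0\ge\frac{\partial}{\partial\sigma}\ln|\Theta(\sigma+i\omega)|\Big|_{\sigma=0}=-\ell-2\re\wh p(i\omega), \]
and the result follows from~\eqref{eqPlanch}.
\end{proof}

Under a small-gain condition, the test operator has a bound that does not involve the memory.

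\begin{lemma}\label{lemSafe}
Let $M$ be an $m\times m$ kernel with compact support such that
\begin{equation}\label{eqSafe}
\rho\big(\wh M(i\omega)\big)<1,\quad\omega\in\R.
\end{equation}
Then $I-\wh M$ is stable, and its trace function $q$ satisfies $\|T[q]\|\le m\pi\tau$.
\end{lemma}
\begin{proof}
The functions $\det(I-\lambda\wh M)$, $\lambda\in[0,1]$, have no imaginary zeros and tend to one at infinity in $\Cp$, uniformly in $\lambda$. By the argument principle they have no zeros in $\Cp$. In particular, $q\in L^1(0,\infty)$.

Let $\chi(\omega)$ be the sum of the principal arguments of the eigenvalues of $I-\wh M(i\omega)$. It is a continuous argument of the determinant, so $\chi'(\omega)=\re\wh q(i\omega)$, and $|\chi|\le m\pi/2$. Put $g(\omega)=e^{i\omega\tau/2}\wh\phi(i\omega)$. Then $\|g\|_{L^2}^2=2\pi\|\phi\|^2$ and $\|g'\|_{L^2}\le\frac\tau2\|g\|_{L^2}$. Integration by parts in~\eqref{eqPlanch} yields
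\[ |\langle T[q]\phi,\phi\rangle|\le\frac1\pi\cdot\frac{m\pi}{2}\int_{-\infty}^\infty2|g||g'|\,d\omega\le m\pi\tau\|\phi\|^2. \qedhere \]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Key Results}\label{secKey}

We now go in the opposite direction, from positivity to a stable kernel. Positivity says that the trace function consists of moments of a positive measure. The zeros of a characteristic function carry integer masses, so this measure has to be replaced by one made of unit atoms. The first lemma bounds the cost of the replacement for polynomials. It is an adaptation of Kane's result~\cite[Proposition~20]{Kane}, and a proof is included in Appendix~\ref{appKane}.

\begin{lemma}\label{lemKane}
Let $k\ge1$, and let the real symmetric Toeplitz matrix with first row $(\lambda,\sigma_1,\dots,\sigma_k)$ be positive semidefinite. For every even integer $N>\lambda+\pi k$ there is a real polynomial $P$ of degree $N$, with $P(0)=1$ and all its zeros on the unit circle, such that
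\[ \log P(z)=-\sum_{j=1}^k\frac{\sigma_j}{j}z^j+O(z^{k+1}),\quad z\to0. \]
\end{lemma}

To pass to integral systems, we substitute a narrow distributed delay for $z$. This produces a stable system that matches the prescribed kernel approximately, and one more stable factor makes the match exact. The proof is in Appendix~\ref{appScalar}.

\begin{theorem}\label{thmScalar}
For every $H\in\A_1$,
\[ h_*(H)\le\Lambda[p_H]+(\pi+1)\tau. \]
\end{theorem}

The last result of this section states that several systems can share their memory, although every connection between them is subject to the dead time. It is proved in Appendix~\ref{appShare} by a construction of companion type.

\begin{theorem}\label{thmShare}
For $k\ge2$ and $P_0,\dots,P_{k-1}\in\A_n$,
\[ h_*\big(\diag(P_0,\dots,P_{k-1})\big)\le\max\Big\{2\tau,\ \frac{h_*(P_0P_1\cdots P_{k-1})+\tau}{k}\Big\}. \]
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
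\section{Main Result: Stabilizability Conditions}\label{secMain}

\subsection{Integral Delay Systems}

\begin{theorem}\label{thmMain}
Let $H\in\A_n$ and $\Lambda=\Lambda[p_H]$. Then
\begin{equation}\label{eqMain}
\frac{\Lambda}{n}\le h_*(H)\le\frac{\Lambda}{n}+5\tau.
\end{equation}
Moreover, for $k\ge2$ jointly controlled copies of the system,
\begin{equation}\label{eqCopies}
\frac{\Lambda}{n}\le h_*(I_k\otimes H)\le\max\Big\{2\tau,\ \frac{\Lambda}{n}+\frac{6\tau}{k}\Big\}.
\end{equation}
In particular, if $\Lambda\ge2n\tau$, then $h_*(I_k\otimes H)\to\Lambda/n$ as $k\to\infty$.
\end{theorem}
\begin{proof}
\textit{Necessity:} Let $\widetilde H\equiv H$ be stable with memory $h$. Theorem~\ref{thmPhase} applies to $d=\det\widetilde H$ with $\ell=nh$. As $p_{\widetilde H}=p_H$ on $(0,\tau)$, it gives $\Lambda\le nh$.

\textit{Sufficiency:} For $n=1$, use Theorem~\ref{thmScalar}. For $n\ge2$, write $H\equiv LJU$ as in Lemma~\ref{lemAlg}. The product of the diagonal entries of $J$ is equivalent to $\det H$. By~\eqref{eqAdd} and Theorems~\ref{thmScalar} and~\ref{thmShare},
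\[ h_*(J)\le\max\Big\{2\tau,\ \frac{\Lambda+(\pi+2)\tau}{n}\Big\}\le\frac\Lambda n+3\tau. \]
If $\widetilde J\equiv J$ is stable, then $L\widetilde JU\equiv H$ is stable too, because $\det L=\det U=1$. Its memory is at most $\mem\widetilde J+2\tau$. This proves~\eqref{eqMain}.

Finally, both $I_k\otimes H\in\A_{kn}$ and $H^k\in\A_n$ have the trace function $kp_H$. The lower bound in~\eqref{eqMain} for the first matrix gives the lower bound in~\eqref{eqCopies}. The upper bound for the second gives $h_*(H^k)\le k\Lambda/n+5\tau$, and Theorem~\ref{thmShare} completes the proof.
\end{proof}

\begin{remark}
The test has the same form as the stability criterion of~\cite{OEM}. Put
\[ v(t)=-\frac{nh}{2}|t|-\int_0^{|t|}(|t|-\xi)\,p_H(\xi)\,d\xi,\qquad\tau_i=\frac{i\tau}{r}. \]
Evaluating $nhI+T[p_H]$ on the indicator functions of the intervals $(0,\tau_i)$ shows that $nh\ge\Lambda$ if and only if
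\[ \big[v(0)-v(-\tau_i)-v(\tau_j)+v(\tau_j-\tau_i)\big]_{i,j=1}^r\ge0\quad\text{for all }r. \]
The Lyapunov matrix is replaced by a scalar function, which comes from a Volterra equation and always exists. If one of these arrays has a negative eigenvalue, no system~\eqref{eqClosed} is exponentially stable. If none has, a stable system exists on every window longer than $h+5\tau$.
\end{remark}

\begin{remark}
The constant $5$ in~\eqref{eqMain} cannot be replaced by a number less than one. For the scalar kernel $F=\vep$ on $(0,\tau)$, with $0<\vep\tau<1$, we have $h_*=\tau$, while $\Lambda\to0$ as $\vep\to0$.
\end{remark}

\subsection{Systems with Input Delay}

Consider now the retarded plant
\begin{equation}\label{eqRet}
\dot x(t)=\int_{[0,h_0]}A(d\theta)\,x(t-\theta)+Bu(t-\tau),
\end{equation}
where $A$ is a finite real $n\times n$ matrix measure and $B\in\R^{n\times m}$. Its characteristic matrix is $D(s)=sI-\wh A(s)$, and its eigenvalues are the zeros of $\det D$. When $h_0=0$, we identify $A$ with a constant matrix.

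\begin{assumption}\label{assStab}
$\rank B=m$, and $\rank[D(s),B]=n$ for all $s\in\Cp$.
\end{assumption}

Under this assumption, there is a finite real matrix measure $C$ on $[0,h_0]$ such that $\det(D-B\wh C)$ has no zeros in $\Cp$~\cite{Pandolfi}. Define the trace function $p$ of the plant by $\wh p=(\det D)'/\det D$, and put $\Lambda(\tau)=\Lambda[p]$. For $h_0=0$, it is simply $p(t)=\tr e^{At}$.

A \emph{law of memory} $h\ge\tau$ is a control
\begin{equation}\label{eqRec}
u(t)=\int_{[0,h-\tau]}G(d\theta)\,x(t-\theta)+\int_0^hM(\theta)u(t-\theta)\,d\theta,
\end{equation}
where $G$ is a finite real matrix measure and $M$ is a kernel supported in $[0,h]$. It is \emph{stabilizing} if the characteristic function of the closed loop,
\begin{equation}\label{eqChar}
d(s)=\det\begin{bmatrix}D(s)&-B\\-e^{-s\tau}\wh G(s)&I-\wh M(s)\end{bmatrix},
\end{equation}
has no zeros in $\Cp$. Condition~\eqref{eqSafe} holds in particular if $\int_0^h\|M(\theta)\|d\theta<1$, which is the condition for safe implementation in~\cite{MMRD}.

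\begin{theorem}\label{thmInput}
Let Assumption~\ref{assStab} hold.
\begin{enumerate}[i)]
\item A stabilizing law with $M=0$ has memory $h\ge(\Lambda(\tau)-nh_0)/m$. A stabilizing law that satisfies~\eqref{eqSafe} has memory $h\ge(\Lambda(\tau)-nh_0)/m-\pi\tau$.
\item There is $c_0\ge0$, depending on $A$ and $B$ but not on $\tau$, such that for every $h>\Lambda(\tau)/m+5\tau+c_0$ some finite sum
\begin{equation}\label{eqSum}
u(t)=\sum_jG_j\,x(t-\theta_j),\quad0\le\theta_j\le h-\tau,
\end{equation}
is stabilizing. If $h_0=0$ and $(A,B)$ is controllable, one can take $c_0=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
i) The first $n$ rows in~\eqref{eqChar} involve delays up to $h_0$, and the last $m$ rows delays up to $h$. The coefficient of $s^n$ is $\det(I-\wh M)$. So Theorem~\ref{thmPhase} applies with $k=n$ and $\ell=nh_0+mh$. Next,
\[ d=\det D\cdot\det\big(I-\wh M-e^{-s\tau}\wh GD^{-1}B\big). \]
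The matrix $D^{-1}$ is the transform of the fundamental matrix of~\eqref{eqRet}, which is a kernel. Hence the matrix in brackets belongs to $\A_m$ and is equivalent to $I-\wh M$. With $q$ the trace function of $I-\wh M$, we obtain
\[ (nh_0+mh)I+T[p]+T[q]\ge0. \]
If $M=0$, then $q=0$. Otherwise, use Lemma~\ref{lemSafe}.

ii) Let $D_c=D-B\wh C$, with $C$ as above, and define the $m\times n$ kernel $Z$ by $\wh Z=\wh CD_c^{-1}$. The matrix $S=I+\wh ZB\in\A_m$ has determinant $\det D/\det D_c$. Thus $p_S=p-p_c$, where $\wh p_c=(\det D_c)'/\det D_c$, and $p_c\in L^1(0,\infty)$ by Theorem~\ref{thmPhase}. Put
\[ c_0=h_0+\frac2m\|p_c\|_{L^1(0,\infty)}. \]
By~\eqref{eqPert} and Theorem~\ref{thmMain}, there is a stable matrix $I+\wh V\equiv S$ of memory at most $h-h_0$.

Let $B^+$ be a left inverse of $B$. Define $Y=Z$ on $[0,\tau)$ and $Y=VB^+$ on $[\tau,\infty)$. Then $YB=V$, and $Y$ has bounded variation and support in $[0,h-h_0]$. Consider the identity
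\[ \wh C-\wh YD_c=(\wh Z-\wh Y)D_c. \]
Its left side is the transform of a finite measure on $[0,h]$. Its right side shows that this measure vanishes on $[0,\tau)$. We may therefore write both sides as $e^{-s\tau}\wh G$, with $G$ a finite measure on $[0,h-\tau]$. For this $G$ and $M=0$,
\[ d=\det\big(D-Be^{-s\tau}\wh G\big)=\det\big((I+B\wh Y)D_c\big)=\det(I+\wh V)\det D_c, \]
so the law is stabilizing.

To obtain~\eqref{eqSum}, partition $[0,h-\tau]$ into short intervals and concentrate the mass of $G$ on each interval at one of its points. The total variation does not increase, so the zeros in $\Cp$ of the new characteristic functions lie in a fixed compact set. On that set, these functions converge uniformly to $d$ as the mesh tends to zero. Hence a fine partition gives a stabilizing law.

If $h_0=0$ and $(A,B)$ is controllable, choose $C$ so that all eigenvalues of $A+BC$ equal $-a$. Then $\|p_c\|_{L^1}=n/a$, which is arbitrarily small.
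\end{proof}

\begin{corollary}\label{corAsym}
Let Assumption~\ref{assStab} hold. Let $s_1,\dots,s_\nu$, $\nu\ge1$, be the eigenvalues of~\eqref{eqRet} in the open right half-plane, listed with multiplicity. Then the infimum of the memories of the stabilizing laws is
\[ \frac1m\,\rho\left(\Big[\frac{e^{s_i\tau}}{s_i+s_j}\Big]_{i,j=1}^{\nu}\right)+O(\tau),\quad\tau\to\infty, \]
in each of the following classes: the finite sums~\eqref{eqSum}, the laws~\eqref{eqRec} with $M=0$, and the laws~\eqref{eqRec} that satisfy~\eqref{eqSafe}.
\end{corollary}
\begin{proof}
The fundamental matrix of~\eqref{eqRet} is an exponential polynomial with exponents in $\Cp$, plus an exponentially decaying term~\cite[Chapter~7]{HVL}. As $\wh p=\tr(D^{-1}D')$ and $D'$ is the transform of a measure with compact support, $p$ has the same form. The poles of $\wh p$ are simple, and their residues are the multiplicities of the eigenvalues. Hence $p(t)-\sum_{j=1}^\nu e^{s_jt}$ is bounded. Apply Lemma~\ref{lemAsym} and Theorem~\ref{thmInput}.
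\end{proof}

If the rightmost eigenvalue $\alpha>0$ is real, has multiplicity $\mu$, and is the only one with that real part, the least memory is thus asymptotic to $\mu e^{\alpha\tau}/(2m\alpha)$.

For $h_0=0$, the finite spectrum assignment law with gain $C$ is of the form~\eqref{eqRec} with $h=\tau$. Its internal dynamics is
\begin{equation}\label{eqInt}
z(t)=\int_0^\tau Ce^{A\theta}B\,z(t-\theta)\,d\theta.
\end{equation}
The test operator also limits this law, for all gains at once, even if only the stability of~\eqref{eqInt} is required.

\begin{corollary}\label{corFSA}
Let $h_0=0$ and let Assumption~\ref{assStab} hold. If a gain $C$ makes $A+BC$ Hurwitz and~\eqref{eqInt} exponentially stable, then
\begin{equation}\label{eqFSA}
(n+m)\tau I-T[p]\ge0,\qquad p(t)=\tr e^{At}.
\end{equation}
Such a gain exists for every $\tau>0$ if $A$ has no eigenvalue in the open right half-plane. Otherwise, none exists once $\tau$ is large enough.
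\end{corollary}
\begin{proof}
The characteristic matrix of~\eqref{eqInt} is equivalent to $I-C(sI-A)^{-1}B$, whose determinant is $\det(sI-A-BC)/\det(sI-A)$. On $(0,\tau)$, its trace function is $p_c-p$, where $p_c(t)=\tr e^{(A+BC)t}$ satisfies $|p_c|\le n$. Theorem~\ref{thmPhase} gives $m\tau I+T[p_c]-T[p]\ge0$, and~\eqref{eqFSA} follows from~\eqref{eqPert}.

If $A$ has an eigenvalue in the open right half-plane, \eqref{eqFSA} fails for large $\tau$ by Lemma~\ref{lemAsym}. If not, there are arbitrarily small gains with $A+BC$ Hurwitz~\cite{Lin}. For a small enough gain, the kernel in~\eqref{eqInt} has $L^1$ norm less than one.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Illustrative Examples}\label{secExamples}

\begin{example}\label{exScalar}
Let $\dot x(t)=ax(t)+u(t-\tau)$, with $a\tau>2$. Here $p(t)=e^{at}$. By differentiating twice, one finds that $T[p]\phi=\lambda\phi$, $\lambda\ne0$, is equivalent to
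\[ \phi''=\kappa^2\phi,\quad\phi'(0)=-a\phi(0),\quad\phi'(\tau)=a\phi(\tau),\qquad\kappa^2=a^2+\frac{2a}{\lambda}. \]
The eigenvalues below $-2/a$ correspond to $0<\kappa<a$. There is exactly one, with eigenfunction $\sinh\kappa(t-\tau/2)$. It gives
\begin{equation}\label{eqEx}
\Lambda(\tau)=\Lambda_a:=\frac{\sinh\kappa\tau}{\kappa},\qquad\kappa=a\tanh\frac{\kappa\tau}{2},\quad\kappa>0.
\end{equation}
By Theorem~\ref{thmInput}, the least memory of a stabilizing law~\eqref{eqSum} lies between $\Lambda_a$ and $\Lambda_a+5\tau$. For $a\tau=5$, it is between $14\tau$ and $19.1\tau$. For $a\tau=10$, it is between $1100\tau$ and $1106\tau$, whatever the number of terms and the size of the gains.

Since $\Lambda_a>\tau$, arbitrarily short windows of measurements are excluded as soon as $a\tau>2$. This agrees with the known delay limit of PID control for this plant~\cite{SDB}.
\end{example}

\begin{example}
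Consider a chain of $n$ integrators with one delayed input, and require all closed-loop eigenvalues to satisfy $\re s<-a$, where $a\tau>2$. Multiplying $x(t)$ by $e^{at}$ and $u(t)$ by $e^{a(t+\tau)}$ replaces $A$ by $A+aI$ and preserves the class~\eqref{eqSum}. The new trace function is $ne^{at}$, so the least memory lies between $n\Lambda_a$ and $n\Lambda_a+5\tau$. For the double integrator with $\tau=1$, which is the first example of~\cite{OEM}, the decay rate $a=5$ needs a memory between $28$ and $33.1$. The best achievable decay rate grows only logarithmically with the memory.
\end{example}

\begin{example}
In~\eqref{eqPlant}, let $n=1$ and $F=a$ on $(0,\tau)$, with $a\tau>2$. This is a renewal model whose infectivity is constant during the dead time. Then $H\equiv1-a/s$ and $p_H(t)=e^{at}-1$ on $(0,\tau)$. As $0\le T[1]\le\tau I$, we have $\Lambda_a\le\Lambda[p_H]\le\Lambda_a+\tau$, and therefore
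\[ \Lambda_a\le h_*(H)\le\Lambda_a+6\tau. \]
Thus the initial part of the kernel rules out the exponential stability of every model with memory less than $\Lambda_a$, even if negative weights of any size are allowed afterwards.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For a fully actuated integral delay system with a kernel of bounded variation, one scalar Toeplitz operator determines the least stabilizing memory to within five dead times. The same operator gives the leading term of the memory needed to compensate a long input delay in a stabilizable, exponentially unstable retarded plant, when the state feedback has no recursion or a small-gain recursion. For such plants and delays, a law~\eqref{eqRec} with short memory must violate the small-gain condition.

The best constant in~\eqref{eqMain}, which lies between $1$ and $5$, is not determined here. The upper bound uses a fixed point argument and gives no estimate of the gains or of the stability margin. The lower bounds apply also to output feedback, as a special case of state feedback, but a matching construction for it remains to be found.

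%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Proof of Lemma~\ref{lemAsym}}\label{appAsym}

Let $\Gamma$ be the operator on $L^2(0,\infty)$ with the real symmetric kernel $\sum_je^{s_j\tau}e^{-s_j(t+\xi)}$. Since $\int_0^\infty e^{-(s_i+s_j)t}dt=1/(s_i+s_j)$, its nonzero eigenvalues are those of the matrix in~\eqref{eqGamma}. Hence $\|\Gamma\|=\gamma(\tau)$. For distinct $s_j$, the kernels $e^{-s_j(t+\xi)}$ are linearly independent. By the equivalence of norms in finite dimension, $\gamma(\tau)e^{-\alpha\tau}$ lies between two positive constants.

Let $X$ be the operator on $L^2(0,\tau)$ with kernel $\sum_je^{s_j(t-\xi)}$, and let $\sigma=\|X\|$. The reflection $t\mapsto\tau-t$ turns this kernel into the restriction of the kernel of $\Gamma$ to $(0,\tau)^2$. The rest of the kernel of $\Gamma$ has bounded $L^2$ norm, so
\[ \sigma=\gamma(\tau)+O(1). \]
The kernel of $X+X^*$ is $\sum_j\big(e^{s_j|t-\xi|}+e^{-s_j|t-\xi|}\big)$. By~\eqref{eqPert},
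\[ \|T[p]-X-X^*\|=O(\tau). \]
The kernel of $X^2$ is
\[ \sum_{i,j}e^{s_it}e^{-s_j\xi}\int_0^\tau e^{(s_j-s_i)\theta}d\theta, \]
and each term has norm $O(\tau e^{\alpha\tau})$. Thus $\beta:=\|X^2\|/\sigma=O(\tau)$. It remains to show that the extreme eigenvalues of $X+X^*$ are $\pm\sigma+O(\beta)$.

On the one hand,
\[ \|XX^*+X^*X\|=\left\|\begin{bmatrix}XX^*&X^2\\X^{*2}&X^*X\end{bmatrix}\right\|\le\sigma^2+\sigma\beta. \]
Hence $\|X+X^*\|^2\le\sigma^2+3\sigma\beta$, and $\|X+X^*\|\le\sigma+\frac32\beta$.

On the other hand, take unit vectors $u,v$ with $Xv=\sigma u$ and $X^*u=\sigma v$. Then $\|Xu\|\le\beta$ and $\|X^*v\|\le\beta$. Also $|\langle u,v\rangle|=|\langle v,X^*v\rangle|/\sigma\le\beta/\sigma$, so $\|u\pm v\|\ge1$ for large $\tau$. The identity
\[ (X+X^*)(u\pm v)=\pm\sigma(u\pm v)+Xu\pm X^*v \]
shows that the spectrum of $X+X^*$ has points within $2\beta$ of both $\sigma$ and $-\sigma$. \qed

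\section{Proof of Lemma~\ref{lemKane}}\label{appKane}

Let $\mathcal C$ be the space of real cosine polynomials of degree at most $k$, considered on $[0,\pi]$. Define a linear functional on it by $\mathcal L(1)=N$ and $\mathcal L(\cos j\theta)=\sigma_j$ for $j=1,\dots,k$. It is enough to find $\theta_1,\dots,\theta_{N/2}$ such that
\begin{equation}\label{eqQuad}
2\sum_{l=1}^{N/2}q(\theta_l)=\mathcal L(q),\quad q\in\mathcal C,
\end{equation}
because then $P(z)=\prod_l(1-2z\cos\theta_l+z^2)$ has the required properties. Equality~\eqref{eqQuad} always holds for constants, so we need it only on $\mathcal V=\ker\mathcal L$.

A nonnegative $w\in\mathcal C$ can be written, by the Fej\'er--Riesz theorem, as $w=|g|^2$, where $g(\theta)=\sum_{j=0}^ky_je^{i(j-k/2)\theta}$ and the $y_j$ are real. The hypothesis gives $\mathcal L(w)\ge(N-\lambda)\sum y_j^2$. Moreover,
\[ \Var_{[0,\pi]}w\le\int_{-\pi}^\pi|g||g'|\,d\theta\le\pi k\sum y_j^2. \]
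Thus $\Var w\le\beta\mathcal L(w)$, where $\beta=\pi k/(N-\lambda)<1$. Taking $w=\max q-q$, we obtain
\begin{equation}\label{eqVar}
\Var q\le\beta N\max q,\quad q\in\mathcal V.
\end{equation}
A nonzero $q\in\mathcal V$ is not constant, so it has $\max q>0$.

For $q\in\mathcal V$, let $\mu_q$ be the probability measure on $[0,\pi]$ with density proportional to $e^{q}$. Let $\theta_l(q)$ be its quantile of level $(2l-1)/N$, $l=1,\dots,N/2$. These points depend continuously on $q$. Their empirical distribution function differs from the distribution function of $\mu_q$ by at most $1/N$. Integration by parts and~\eqref{eqVar} give
\begin{equation}\label{eqKoksma}
\frac2N\sum_lq(\theta_l(q))\ge\int q\,d\mu_q-\beta\max q.
\end{equation}

Fix an inner product on $\mathcal V$. As $a\to\infty$, the integral $\int q\,d\mu_{aq}$ increases to $\max q$. By Dini's theorem, the convergence is uniform on the unit sphere of $\mathcal V$. Hence the right side of~\eqref{eqKoksma} is positive on a sphere of large radius.

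Define the continuous map $\Phi:\mathcal V\to\mathcal V$ by $\langle\Phi(q),v\rangle=\sum_lv(\theta_l(q))$, $v\in\mathcal V$. On that sphere, $\langle\Phi(q),q\rangle>0$. By Brouwer's theorem, $\Phi$ vanishes at some $q$, and the points $\theta_l(q)$ satisfy~\eqref{eqQuad}. \qed

\section{Proof of Theorem~\ref{thmScalar}}\label{appScalar}

By Lemma~\ref{lemAlg}, we may assume that $H=\exp(-\wh c\,)$, where $c$ has bounded variation and vanishes beyond $\tau$. Put $p(t)=tc(t)$ and $\Lambda=\Lambda[p]$.

\textit{Part one: a polynomial.} For $k\ge1$, let $\delta=\tau/(k+1)$ and
\[ \sigma_j=\frac1{\delta^2}\int_{j\delta}^{(j+1)\delta}\!\int_0^\delta p(|t-\xi|)\,d\xi\,dt,\quad j=0,\dots,k. \]
Evaluate $\Lambda I+T[p]\ge0$ on the step function equal to $y_j/\delta$ on $(j\delta,(j+1)\delta)$. This gives
\[ \frac\Lambda\delta\sum_jy_j^2+\sum_{i,j}\sigma_{|i-j|}\,y_iy_j\ge0. \]
So Lemma~\ref{lemKane} applies with $\lambda=\sigma_0+\Lambda/\delta$. Let $N$ be the least admissible integer, and $P$ the corresponding polynomial. Since $|\sigma_0|\le\sup|p|$,
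\begin{equation}\label{eqN}
N\delta\to\Lambda+\pi\tau,\quad k\to\infty.
\end{equation}

For $j\ge1$, the number
\[ c_j=\frac{\sigma_j}{j\delta}=\int_{(j-1)\delta}^{(j+1)\delta}c(t)\,\frac{t}{j\delta^2}\Big(1-\Big|\frac t\delta-j\Big|\Big)dt \]
is an average of $c$ over $[(j-1)\delta,(j+1)\delta]$, because the weight is nonnegative and has integral one. Therefore $|c_j|\le\sup|c|$ and $\sum_{j=2}^k|c_j-c_{j-1}|\le3\Var c$.

\textit{Part two: a stable system.} Let $\eta>0$ and $0<r<1$. Let $\varphi$ be the uniform probability density on $[\delta,(1+2\eta)\delta]$, and put
\[ H_1(s)=P\big(r\wh\varphi(s)\big). \]
This function belongs to $\A_1$ and has memory at most $(1+2\eta)N\delta$. It is stable, since $|r\wh\varphi|<1$ in $\Cp$. For $j>k$, the function $\varphi^{*j}$ vanishes on $(0,\tau)$. By the expansion of $\log P$,
\[ H_1\equiv\exp(-\wh g_{k,r}),\qquad g_{k,r}=\delta\sum_{j=1}^kc_jr^j\varphi^{*j}. \]

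Let $g_{k,1}$ be the same sum with $r=1$. We claim that, for fixed $\eta$,
\begin{equation}\label{eqConv}
g_{k,1}(t)\to\frac1{1+\eta}\,c\Big(\frac t{1+\eta}\Big)\quad\text{in }L^2(0,\infty),\quad k\to\infty.
\end{equation}
Indeed, $\wh\varphi(i\omega)=\zeta(\delta\omega)$, where $\zeta(y)=e^{-i(1+\eta)y}\sin(\eta y)/(\eta y)$. For fixed $\omega$, the powers $(\sin(\eta\delta\omega)/(\eta\delta\omega))^j$ tend to one uniformly in $j\le k$. By the convergence of Riemann sums,
\[ \wh g_{k,1}(i\omega)=\delta\sum_{j=1}^kc_j\zeta(\delta\omega)^j\to\wh c\big(i(1+\eta)\omega\big). \]
This sum is bounded by $\tau\sup|c|$. Summation by parts gives also
\[ |\wh g_{k,1}(i\omega)|\le\big(2\sup|c|+3\Var c\big)\frac{\delta\,|\zeta(\delta\omega)|}{|1-\zeta(\delta\omega)|}. \]
The function $|y\zeta(y)|/|1-\zeta(y)|$ is continuous for $y\ne0$, tends to $1/(1+\eta)$ at zero, and is bounded at infinity. So $|\wh g_{k,1}(i\omega)|$ is at most a constant multiple of $1/(1+|\omega|)$, uniformly in $k$. Dominated convergence and Plancherel's theorem prove~\eqref{eqConv}.

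\textit{Part three: exact matching.} Let $\vep>0$. The limit in~\eqref{eqConv} tends to $c$ in $L^1$ as $\eta\to0$. Choose first $\eta$ small, then $k$ large, and finally $r$ close to one. By~\eqref{eqN} and~\eqref{eqConv}, we can arrange that
\[ \mem H_1\le\Lambda+\pi\tau+\vep,\qquad\|g_{k,r}-c\|_{L^1(0,\tau)}<\ln2. \]
Define $b=\sum_{j\ge1}(g_{k,r}-c)^{*j}/j!$ on $[0,\tau]$, and $b=0$ afterwards. Then $\|b\|_{L^1}<e^{\ln2}-1=1$. Thus $H_2=1+\wh b$ is stable, has memory at most $\tau$, and satisfies $H_2\equiv\exp(\wh g_{k,r}-\wh c\,)$. The product $H_1H_2$ is stable and equivalent to $H$, and its memory is at most $\Lambda+(\pi+1)\tau+\vep$. \qed

\section{Proof of Theorem~\ref{thmShare}}\label{appShare}

Cutting off the kernels, we may assume that $\mem P_i\le\tau$ for all $i$. Let $h$ exceed the right side of the claimed inequality. Then $h>2\tau$, and there is a stable $X\equiv P_0\cdots P_{k-1}$ with $\mem X\le kh-\tau$. Put $Q_i=P_{i+1}\cdots P_{k-1}$, with $Q_{k-1}=I$.

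\textit{Part one: division.} We find kernels $G_i$, $E_i$, supported in $[\tau,h]$, such that
\begin{equation}\label{eqDiv}
P_0\cdots P_{k-1}-X=\sum_{i=1}^{k-1}e^{-s(i-1)h}\big(P_0\wh G_i+e^{-s(h-\tau)}\wh E_i\big)Q_i.
\end{equation}
We subtract the terms on the right one at a time. Suppose that, before step $i$, the remainder $\wh W$ has its kernel supported in $[(i-1)h+\tau,\,kh-\tau]$. This holds for $i=1$, since $k\tau\le kh-\tau$.

Let $G_i$ be the restriction to $[\tau,h]$ of the kernel of $e^{s(i-1)h}P_0^{-1}\wh WQ_i^{-1}$. After the term containing $G_i$ is subtracted, the kernel of the remainder $\wh W_1$ vanishes on $(0,ih)$. Let $E_i$ be the restriction to $[\tau,h]$ of the kernel of $e^{s(ih-\tau)}\wh W_1Q_i^{-1}$. After the term containing $E_i$ is subtracted, the kernel of the remainder vanishes up to $(i+1)h-\tau\ge ih+\tau$.

The supports of the two subtracted terms end no later than
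\[ ih+(k-i)\tau\quad\text{and}\quad(i+1)h-\tau+(k-1-i)\tau, \]
respectively. Both numbers are at most $kh-\tau$, because $h\ge2\tau$ and $i\le k-1$. So the induction continues. After step $k-1$, the kernel of the remainder vanishes both before and after $kh-\tau$, which proves~\eqref{eqDiv}.

\textit{Part two: interconnection.} For $\vep>0$, put $\psi(s)=(1-e^{-\vep s})/(\vep s)$. Let $\mathcal H_\vep(s)$ be the block matrix that maps $(x_0,\dots,x_{k-1})$ to $(y_0,\dots,y_{k-1})$, where
\begin{align*}
y_0&=P_0x_0-\sum_{i=1}^{k-1}\wh E_ix_i,\\
y_1&=P_1x_1-\sum_{i=1}^{k-1}\wh G_ix_i-\psi e^{-s(h-\tau)}x_0,\\
y_i&=P_ix_i-\psi e^{-sh}x_{i-1},\quad i=2,\dots,k-1.
\end{align*}
All the added kernels are supported in $[\tau,h+\vep]$. Hence $\mathcal H_\vep\in\A_{kn}$, $\mathcal H_\vep\equiv\diag(P_0,\dots,P_{k-1})$, and $\mem\mathcal H_\vep\le h+\vep$.

The submatrix with indices $2,\dots,k-1,0$, in this order, is block triangular with diagonal blocks $P_2,\dots,P_{k-1},P_0$. For large $\re s$, take its Schur complement and multiply it by $P_0$ on the left and by $Q_1$ on the right. We obtain $\det\mathcal H_\vep=\det X_\vep$, where
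\[ X_\vep=P_0\cdots P_{k-1}-\sum_{i=1}^{k-1}\big(\psi e^{-sh}\big)^{i-1}\big(P_0\wh G_i+\psi e^{-s(h-\tau)}\wh E_i\big)Q_i. \]
Both determinants are entire, so they agree for all $s$.

In $\Cp$, we have $|\psi|\le1$, and $\psi\to1$ uniformly on compact sets as $\vep\to0$. The matrices $P_i$ are bounded there, while $\wh G_i$ and $\wh E_i$ tend to zero at infinity. By~\eqref{eqDiv}, $X_\vep\to X$ uniformly in $\Cp$. Since $X^{-1}$ is bounded in $\Cp$, the matrix $\mathcal H_\vep$ is stable for all small $\vep$, and the theorem follows. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
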